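# Limits of Cooperation among Many Players under Incomplete Information on the Discount Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an $n$-player repeated Prisoner's Dilemma in which a player benefits only when all the others cooperate, and discount factors are private information. Fix the discount factor $\lambda<1$ of the patient players. We construct finite belief spaces with a common prior in which the probability that anyone is impatient decreases faster than every power of $n$, and yet no player ever cooperates in any Bayesian equilibrium. No restriction is placed on the strategies. If this probability is a fixed $\epsilon$, then $(1/\epsilon)^{O(1/(1-\lambda))}$ players suffice as $\lambda\to1$. Both bounds also hold in a variant of the game in which cooperating discloses one's type. For that variant we prove that they are optimal up to constants in the exponents, when $\lambda$ is close to 1. Whether they are optimal without disclosure remains open.

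## 1 Introduction

When discount factors are private information, patient players may fail to cooperate because they doubt each other. Maor (2010) and Maor and Solan (2015) showed that, in the repeated Prisoner's Dilemma, grim-trigger strategies support cooperation when patience is a common-$f$-belief, a notion that extends the common $p$-belief of Monderer and Samet (1989). Maor also gave sufficient conditions for more than two players. These results concern one class of strategies, and Maor and Solan (2015, Example 5.4) observed that a short signalling phase can succeed where this class fails. How much can be gained by allowing all strategies? In particular, is it then enough that all the players are patient with high probability?

We study this question in an $n$-player Prisoner's Dilemma in which a player benefits only when all the others cooperate. Under complete information, the discount factor that grim-trigger strategies need does not depend on $n$. Under incomplete information, an arbitrarily small doubt can defeat these strategies once $n$ is of order $1/(1-\lambda)$. This follows from the contagion argument of Rubinstein (1989) and Kajii and Morris (1997), which Oyama and Takahashi (2020) extended to binary-action supermodular games. That argument does not cover other strategies: in the usual example, one signal by one player restores cooperation (Example 3.1).

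We give two constructions that defeat every Bayesian equilibrium. In the first, a player who might start cooperating can hear only from players whose information he already has. The probability that someone is impatient is at most $(2/(n+1))^{\theta}$, where $\theta$ is of order $1-\lambda$. In the second, the players can be convinced, but only one group after another, and this takes longer than the first of them can afford to wait. For fixed $\lambda$, the probability that someone is impatient is then smaller than every power of $n$.

We also ask whether these constructions can be improved. Both remain valid if a player's type becomes public when he cooperates. For this variant we build an equilibrium in every finite belief space with a common prior, and use it to show that both bounds have the right form when $\lambda$ is close to 1. The proof extends the counting behind the critical path theorem of Kajii and Morris (1997) to several rounds of announcements. We do not prove matching bounds for the game without disclosure.

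Several other works are related. Chassang and Takahashi (2011) study robustness in repeated games when payoff perturbations are independent across stages. Weinstein and Yildiz (2013) perturb belief hierarchies over a much richer set of payoffs. Here only the discount factors are uncertain, they are drawn once, and the perturbation is measured by a common prior. Signalling patience by cooperating appears, for two players, in Harrington and Zhao (2012). Delay that grows with the number of players appears, under complete information, in Gale (1995). We know of no earlier bound on the number of players, in the model of Maor and Solan, that covers all equilibria.

## 2 The Model

Let $N=\{1,\dots,n\}$, where $n\ge2$, and let $b>1$. In each stage every player chooses $C$ or $D$, and player $i$ receives
$$u_i=b\cdot\mathbf 1\{\text{every } j\ne i \text{ plays } C\}-\mathbf 1\{i\text{ plays }C\}.$$
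We call the first term his *benefit*. For $n=2$ and $b=3$, adding 1 to all payoffs gives the Prisoner's Dilemma of Maor (2010).

A *belief space* consists of:

- a finite set of types $T_i$ for each player;
- a common prior $P$ on the set of states $\prod_iT_i$, under which every type has positive probability;
- a discount factor $\lambda_i(t_i)\in(0,1)$ for each type.

Each player learns his own type, and the stage game is then repeated forever. In the game $G$, which is the model of Maor (2010), the public history consists of the past actions. In the *game with disclosure* $\widehat G$, it also includes the type of every player who has played $C$. A strategy assigns a mixed action to each type and public history. A profile is a *Bayesian equilibrium* if every type maximizes the expected discounted sum of his payoffs.

Under complete information, grim-trigger strategies form an equilibrium exactly when all discount factors are at least $1/b$. Fix $\lambda\in(1/b,1)$. A type is *patient* if his discount factor is at least $\lambda$, and *impatient* otherwise. Let $\Lambda$ be the event that all the players are patient. Denote
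$$f:=\frac{1-\lambda}{(b-1)\lambda}<1,\qquad V:=\frac{b\lambda}{1-\lambda}>1,\qquad \lambda_L:=\frac1{b+2}.$$
In all the belief spaces that we construct, patient types have discount factor $\lambda$ and impatient types have discount factor $\lambda_L$.

**Definition 2.1.** A belief space *blocks cooperation* in $G$ (or in $\widehat G$) if, in every Bayesian equilibrium of that game, with probability 1 no player ever plays $C$.

## 3 Main Results: Belief Spaces that Block Cooperation

### 3.1 The Grim-Trigger Case

Suppose that the types in $K_i\subseteq T_i$ play grim trigger, and that the other types always defect. Each player then faces, in effect, a single opponent who cooperates when all the others do. The two-action analysis of Maor (2010) therefore applies. Let $p(t_i)$ be the probability that type $t_i$ ascribes to the event that $t_j\in K_j$ for all $j\neq i$. The profile is an equilibrium exactly when
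$$p(t_i)\ge\frac{1-\lambda_i(t_i)}{(b-1)\lambda_i(t_i)}$$
on $K_i$, and the reverse weak inequality holds outside $K_i$. The largest sets that satisfy the first condition also satisfy the second.

The critical path theorem (Kajii and Morris, 1997) states that if $nf<1$, then $\Lambda$ is a common $f$-belief with probability at least $1-P(\Lambda^c)\frac{1-f}{1-nf}$. Hence grim-trigger strategies tolerate a small doubt when $n<1/f$. The following standard example shows that they do not when $n>1/f$. It also shows why other constructions are needed for arbitrary strategies.

**Example 3.1.** Choose $m$ uniformly from $\{0,\dots,J\}$, where $J$ is large. The type of player $i$ is the element of $\{m+1,\dots,m+n\}$ that is congruent to $i$ modulo $n$. Types smaller than $n$ are impatient, so $P(\Lambda^c)=(n-1)/(J+1)$.

Suppose that some type plays grim trigger in an equilibrium of the above form. Then there is a least state $m$ in which everyone does. Type $m+1$ is patient, so he considers $n$ states equally likely, and $m$ is the largest of them. Hence $p(m+1)=1/n$, which is impossible if $n>1/f$.

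Now let $n>2V$. In stage 1, let player 1 play $C$ if his type is at least $2n+1$, and let everyone else play $D$. If he plays $C$, all patient types start grim trigger in stage 2. In all other cases the players defect forever. The types who signal know that $\Lambda$ holds, and they obtain $-1+1/f>0$. Type $n+1$ would obtain at most $-1+2V/n<0$ by signalling, and type 1 is impatient. This profile is therefore an equilibrium of $G$, and the probability of cooperation tends to 1 as $J\to\infty$.

### 3.2 Arbitrary Strategies

Our main results are the following two theorems.

**Theorem 3.2.** *Let $\theta:=1/V=\frac{1-\lambda}{b\lambda}$. For every $n\ge2$ there is a belief space that blocks cooperation in both $G$ and $\widehat G$, with*
$$P(\Lambda^c)=\prod_{r=2}^n\frac r{r+\theta}\le\Big(\frac2{n+1}\Big)^{\theta}.$$

**Theorem 3.3.** *Let $\kappa$ be the least positive integer with $b\lambda^\kappa<1-\lambda$. There is $c>0$ such that, for every sufficiently large $n$, there is a belief space that blocks cooperation in both $G$ and $\widehat G$, with*
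$$P(\Lambda^c)\le\exp\big(-c(\ln n)^{1+1/\kappa}\big).$$

The obstacle in both theorems is the players' information. If each player knew only whether he is patient, grim-trigger strategies would support cooperation whenever $P(\Lambda)\ge f$, for every $n$.

Theorem 3.3 also shows that no fixed number of levels of belief suffices for all $n$. For $\delta\in(0,1)$, let $\Lambda^0:=\Lambda$, and let $\Lambda^{m+1}$ be the part of $\Lambda^m$ on which every player ascribes probability at least $1-\delta$ to $\Lambda^m$.

**Corollary 3.4.** *Fix $\lambda$, $\delta$ and $m$. In the belief spaces of Theorem 3.3, $P(\Lambda^m)\to1$ as $n\to\infty$.*

**Proof:** By Markov's inequality, $1-P(\Lambda^{m+1})\le(1+n/\delta)(1-P(\Lambda^m))$. Hence $1-P(\Lambda^m)\le(1+n/\delta)^mP(\Lambda^c)\to0$. $\Box$

The next theorem is a converse for the game with disclosure. It allows arbitrary discount factors. Let $\gamma>0$ be defined by $(1-\lambda)^\gamma=\lambda$, and put $\lambda^\infty:=0$.

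**Theorem 3.5.** *In every belief space, $\widehat G$ has a pure Bayesian equilibrium in which all the players cooperate from stage $\tau+1$ on, where $\tau\le\infty$ is a function of the state with the following properties.*

1. *If $a:=\lambda n^{-\gamma}>f$, then*
$$E[\lambda^\tau]\ge a\big(1-n^{f/(a-f)}P(\Lambda^c)\big).$$
2. *If $d\ge2$ is an integer with $\lambda^d>f$, and $M:=6d/(1-f\lambda^{-d})$, then*
$$P(\tau>d)\le3d\,\exp\big(M(1+\ln n)^{1+1/(d-1)}\big)\,P(\Lambda^c).$$

**Corollary 3.6.** *Fix $b>1$.*

1. *Fix $\epsilon\in(0,1)$, and let $n^*$ be the least number of players for which some belief space with $P(\Lambda^c)\le\epsilon$ blocks cooperation in $\widehat G$. As $\lambda\to1$,*
$$(b-1-o(1))\frac{\ln(1/\epsilon)}{1-\lambda}\le\ln n^*\le(b+o(1))\frac{\ln(1/\epsilon)}{1-\lambda}.$$
2. *Fix $\lambda$ with $\lambda^2>f$, and let $d$ be the largest integer with $\lambda^d>f$. Let $\epsilon^*$ be the infimum of $P(\Lambda^c)$ over the $n$-player belief spaces that block cooperation in $\widehat G$. There are $c,c'>0$ such that, for large $n$,*
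$$\exp\big(-c'(\ln n)^{1+1/(d-1)}\big)\le\epsilon^*\le\exp\big(-c(\ln n)^{1+1/\kappa}\big).$$
*Moreover, $(d-1)/\kappa\to1$ as $\lambda\to1$.*

*In both parts the upper bound also holds for $G$.*

**Proof:** The upper bounds follow from Theorems 3.2 and 3.3.

For the lower bound in part 1, note that $\gamma=o(1-\lambda)$. The upper bound then gives $\gamma\ln n^*\to0$. Hence, for $n=n^*$, we have $a\to1$ and $f/(a-f)\sim(1-\lambda)/(b-1)$. A blocking space has $\tau=\infty$ almost surely, so Theorem 3.5(1) gives $(n^*)^{f/(a-f)}\epsilon\ge1$.

The lower bound in part 2 follows in the same way from Theorem 3.5(2). Both $d$ and $\kappa$ are asymptotic to $\frac1{1-\lambda}\ln\frac1{1-\lambda}$. $\Box$

### 3.3 Proof of Theorem 3.2

Both constructions use only the following property of equilibria.

**Lemma 3.7.** *Consider a Bayesian equilibrium of $G$ or $\widehat G$. Suppose that, with positive probability, player $i$ has type $t_i$, the history before stage $t$ is $h$, and he plays $C$ in stage $t$. Then*
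$$E\Big[\sum_{s\ge1}\lambda_i(t_i)^s\,b\,\mathbf 1\{\text{every } j\ne i\text{ plays $C$ in stage }t+s\}\ \Big|\ t_i,h,C\Big]\ge1.\tag{1}$$
*In particular:*

1. *His discount factor is not $\lambda_L$.*
2. *Suppose that his discount factor is $\lambda$. Let $A$ be a set of states in each of which some other player almost surely never plays $C$. Then $P(A^c\mid t_i,h)\ge1/V$.*

**Proof:** Suppose that, whenever this type is about to play $C$ after $h$, he switches to $D$ forever. He saves 1 in stage $t$, his benefit in that stage is unchanged, and his later payoffs are nonnegative. The later payoffs that he gives up are at most the left side of (1). This proves (1).

Part 1 holds because $b\lambda_L/(1-\lambda_L)<1$. For part 2, the sum in (1) vanishes on $A$ and is at most $V$ elsewhere. Given $t_i$ and $h$, his own action is independent of the state. $\Box$

**The belief space.** Remove players from $N$ one at a time, as follows. When $r\ge2$ players remain, stop with probability $\theta/(r+\theta)$, and remove each remaining player with probability $1/(r+\theta)$. When one player remains, stop. Let $\omega=(i_1,\dots,i_m)$ be the list of removed players.

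The type of player $i_k$ is the list $(i_1,\dots,i_{k-1})$. The type of a player who was not removed is $\omega$. The types determine $\omega$, so we identify states with lists. A type is impatient if it has length $n-1$, and patient otherwise.

Someone is impatient exactly when $n-1$ players are removed, which gives the product in the theorem. The inequality follows from $1+\theta/r\ge(1+1/r)^\theta$, which holds because $\theta<1$.

Let $w$ be a list of length at most $n-2$ that does not contain $i$. Player $i$ has type $w$ in the state $w$, and in the states that begin with $(w,i)$. The probabilities of these two events are in the ratio $\theta:1$.

**No type cooperates.** Fix a Bayesian equilibrium. We show, by downward induction on the length of $w$, that almost surely no player of type $w$ plays $C$. For length $n-1$ this is Lemma 3.7(1).

Let $w$ be shorter, and suppose that the claim holds for longer lists but fails for $w$. Let $t$ be the earliest stage in which some player $i$ of type $w$ plays $C$ with positive probability. Let $h$ be a history after which this happens.

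Consider the states that begin with $w$, including $w$ itself. The players listed in $w$ have the same types in all these states. Every other player has type $w$ or a longer type. He therefore plays $D$ before stage $t$, and his type is not disclosed. It follows that the history before stage $t$ has the same distribution in all these states. Thus, after $h$, player $i$ still ascribes probability $\theta/(1+\theta)<1/V$ to the state $w$.

In every other state that he considers possible, he was removed. Some other player was not removed, and that player's type is longer than $w$. By the induction hypothesis that player never plays $C$. This contradicts Lemma 3.7(2). $\Box$

## 4 Constructing Slow Groups

In this section we prove Theorem 3.3. We build the belief space from smaller ones, so we need properties that persist when other players are present.

### 4.1 Silent Groups and Slow Groups

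A *group* is a belief space for a nonempty set of players $S$, with discount factors in $\{\lambda_L,\lambda\}$. Its *risk* is the probability that some member is impatient.

**Definition 4.1.** A group on $S$ is *embedded* in a belief space on $N\supseteq S$, at an event $E$ of positive probability, if:

- every type of the group is a type of the same player in the larger space, has the same discount factor there, and occurs only on $E$;
- given $E$, the types of $S$ are distributed as in the group, independently of the types of $N\setminus S$.

Let $s_i\le\infty$ be the first stage in which player $i$ plays $C$.

**Definition 4.2.** A group on $S$ is *silent* if, in every embedding and every Bayesian equilibrium of $G$ or $\widehat G$, almost surely on $E$ we have $s_i=\infty$ for all $i\in S$. It is *$k$-slow* if, in every such embedding and equilibrium, almost surely on $E$,
$$\max_{i\in S}s_i\ge k+\min_{i\in S}s_i.$$

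A group of impatient players is silent and has risk 1. A single patient player is a $0$-slow group with risk 0.

**Lemma 4.3.** *A $\kappa$-slow group is silent.*

**Proof:** Otherwise, with positive probability on $E$, some member $i$ plays $C$ in a stage $t$, after a history in which no member has played $C$. He then knows that $E$ holds and that $\min_{j\in S}s_j=t$. Hence some other member does not play $C$ before stage $t+\kappa$. The left side of (1) is at most $b\lambda^\kappa/(1-\lambda)<1$, a contradiction. $\Box$

The next lemma adds one stage of delay. A single unlikely event makes many blocks of players hesitate, so its cost is shared among them.

**Lemma 4.4.** *Let $\Delta$ be a silent group with $n_\Delta$ players and risk $\delta$. Let $\Sigma$ be a $k$-slow group with $n_\Sigma$ players and risk $\sigma$. For every integer $\rho\ge1$ there is a $(k+1)$-slow group with $n_\Delta+\rho n_\Sigma$ players and risk at most*
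$$(1+V)\sigma+V\delta/\rho.$$

**Proof:** Let $R$ be the disjoint union of a set $X$ of size $n_\Delta$ and of blocks $S_1,\dots,S_\rho$ of size $n_\Sigma$. Draw $I\in\{0,1,\dots,\rho\}$ with probabilities proportional to $V,1,\dots,1$.

- If $I=0$, the types of $X$ are drawn from $\Delta$ and the types of every block are drawn from $\Sigma$, all independently.
- If $I=l\ge1$, the types of $S_l$ are drawn from $\Sigma$. Every other member of $R$ receives a new patient type, called *leader*.

The risk is at most $\big(\rho\sigma+V(\delta+\rho\sigma)\big)/(\rho+V)$, which is within the stated bound.

Embed this group at an event $E$, and fix an equilibrium. Then $\Delta$ is embedded at $E\cap\{I=0\}$, and the copy of $\Sigma$ on $S_l$ is embedded at $E\cap\{I\in\{0,l\}\}$.

We claim that, almost surely, no type drawn from these copies of $\Sigma$ plays $C$ after a history in which no member of $R$ has played $C$. Suppose otherwise. Take the earliest stage $t$ in which this happens with positive probability, say for type $t_i$ in block $S_l$ after the history $h$.

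On $E\cap\{I=0\}$, almost surely no member of $R$ plays $C$ before stage $t$, because $\Delta$ is silent and $t$ is minimal. In every state, the probability of $h$ is a product of one factor for each player, and each factor depends only on that player's type. Fix types for $N\setminus R$ that are possible on $E$, and let $\pi$ be the product of their factors. The probability of $h$ is then $\pi$ when $I=0$, and at most $\pi$ when $I=l$.

Given $E$, the types of $N\setminus R$ are independent of those of $R$. Also, $t_i$ is equally likely under $I=0$ and under $I=l$. Therefore
$$P(I=l\mid t_i,h)\le\frac1{1+V}<\frac1V.$$
The only other case that $t_i$ considers possible is $I=0$, in which the members of $X$ never play $C$. This contradicts Lemma 3.7(2) and proves the claim.

If $I=0$, then $\max_{i\in R}s_i=\infty$. If $I=l$, the slowness of $\Sigma$ and the claim give
$$\max_{i\in R}s_i\ge k+\min_{i\in S_l}s_i\ge k+1+\min_{i\in R}s_i.\qquad\Box$$

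### 4.2 Proof of Theorem 3.3

Denote
$$B:=\kappa\log_2(1+V),\qquad x_0:=(2B+6)^\kappa,\qquad\varphi(x):=\tfrac14\big(x^{1+1/\kappa}-x_0^{1+1/\kappa}\big).$$
We show, by induction on the integer $x\ge0$, that there is a silent group with $2^x$ players and risk at most $2^{-\varphi(x)}$. For $x\le x_0$, take a group of impatient players.

Let $x>x_0$ and $y:=\lfloor x^{1/\kappa}\rfloor\ge6$. Define
$$e_0:=0,\qquad e_j:=x+1-y^{\kappa-j}\quad(1\le j\le\kappa).$$
Then $e_0<e_1<\dots<e_\kappa=x$.

Start with a single patient player and apply Lemma 4.4 $\kappa$ times. In step $j$, use $\rho_j:=2^{e_j-1-e_{j-1}}$ blocks, and the silent group with $2^{e_j-1}$ players that the induction hypothesis provides. Denote the risk of that silent group by $\delta_j$. Step $j$ yields a $j$-slow group with $2^{e_j}$ players.

Since $y^\kappa\le x$, we have
$$\log_2\rho_j\ge y^{\kappa-j+1}-y^{\kappa-j}-1\ge(y-2)y^{\kappa-j}.$$
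Since $\varphi'\le x^{1/\kappa}/2$ on $[0,x]$, we also have
$$\varphi(e_j-1)\ge\varphi(x)-\tfrac12x^{1/\kappa}y^{\kappa-j}.$$
Now $y-2-\frac12x^{1/\kappa}\ge\frac12x^{1/\kappa}-3\ge B$. Adding the two displayed inequalities therefore gives $\delta_j/\rho_j\le2^{-\varphi(x)-B}$.

The risk of the final group is at most
$$\sum_{j=1}^\kappa(1+V)^{\kappa-j}\,V\,\frac{\delta_j}{\rho_j}\le(1+V)^\kappa\,2^{-\varphi(x)-B}=2^{-\varphi(x)}.$$
This group is silent by Lemma 4.3, which completes the induction.

Given $n$, take $x=\lfloor\log_2n\rfloor$ and add $n-2^x$ patient players with one type each. The members of the group never play $C$. By Lemma 3.7(2), neither do the added players. $\Box$

## 5 Cooperation with Disclosure

In this section we prove Theorem 3.5. A player will signal by playing $C$ once, and will then wait for the others. A player who is not yet willing to signal may become willing after seeing the disclosed types.

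### 5.1 Constructing the Equilibrium

A *problem* $Q$ consists of a set of players $R\subseteq N$, nonempty sets $T_i^Q\subseteq T_i$ for $i\in R$, and a finite nonnegative measure $\mu$ on $\prod_{i\in R}T_i^Q$. Its *size* is $r=|R|$. A profile is *bad* if one of its coordinates is impatient. Write $|Q|$ for the total mass and $\beta(Q)$ for the mass of the bad profiles. A problem of size 0 has one profile, which is not bad.

Let $K=(K_i)_{i\in R}$, where $K_i\subseteq T_i^Q$ is a set of patient types. The *waiting players* at a profile $\omega$ are
$$W_K(\omega):=\{i\in R:\omega_i\notin K_i\}.$$
The *$K$-cell* of $\omega$ is the set of profiles that have the same waiting players as $\omega$, and agree with $\omega$ on all the other players. With the restriction of $\mu$, a cell is a problem for its waiting players, whose type sets are $T_i^Q\setminus K_i$. A profile is bad in its cell exactly when it is bad in $Q$.

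By induction on the size, we define a *completion time* $\tau_Q(\omega)$ and sets $K_i^Q$. For size 0, let $\tau_Q:=0$. For size $r\ge1$, whenever $W_K(\omega)\ne R$, let $\tau^K(\omega)$ be the completion time of $\omega$ in its $K$-cell.

Start with $K_i$ equal to the set of all patient types in $T_i^Q$. As long as some player $i$ has a type $t_i\in K_i$ with
$$\sum_{\omega:\,\omega_i=t_i}\mu(\omega)\big(\lambda^{\tau^K(\omega)}-f\big)<0,\tag{2}$$
delete one such type from $K_i$, chosen by a fixed rule. Let $K^Q$ denote the final sets, and let $w(\omega):=|W_{K^Q}(\omega)|$. Define
$$\tau_Q(\omega):=\begin{cases}1+\tau^{K^Q}(\omega)&w(\omega)<r,\\ \infty&w(\omega)=r,\end{cases}\qquad v(Q):=\sum_\omega\mu(\omega)\lambda^{\tau_Q(\omega)}.$$

The strategy profile keeps track of a *current problem* $Q$, which is initially the whole belief space.

- While $R\neq\emptyset$, each player $i\in R$ whose type is in $K_i^Q$ plays $C$. Everyone else plays $D$.
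- If, in such a stage, nobody plays $C$ or somebody plays $C$ against this rule, all the players defect forever. Otherwise the current problem is replaced by the cell that the actions and the disclosed types identify.
- Once $R=\emptyset$, all the players follow grim trigger.

These rules depend only on public information and on one's own type, because playing $C$ discloses the type. If no one deviates, the players cooperate from stage $\tau+1$ on, where $\tau$ is the completion time of the initial problem.

**Lemma 5.1.** *This profile is a Bayesian equilibrium of $\widehat G$.*

**Proof:** It suffices to show that no type gains by deviating for the first time at a history that he reaches with positive probability, whatever he does afterwards. This is clear once everyone defects. It also holds in the grim-trigger phase, in which all the players are patient. In the remaining cases we ignore the current benefit, which does not depend on the player's own action.

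**Case 1:** player $i$ should play $C$. His belief is $\mu$ conditioned on his type, and his discount factor is at least $\lambda$. Following the profile gives him at least
$$-1+\frac{(b-1)\lambda}{1-\lambda}\,E\big[\lambda^{\tau^{K^Q}}\mid t_i\big].$$
This is nonnegative, because (2) fails for his type.

Suppose that he plays $D$ instead. If no one else plays $C$ in this stage, everyone defects forever. Otherwise, some other player plays $C$ now and then plays $D$ until $R$ is empty. The type of player $i$ belongs to no later problem, so if he plays $C$ later, everyone defects forever. Hence $R$ never becomes empty, and he obtains at most 0.

**Case 2:** player $i$ should play $D$. Following the profile gives him at least 0, because before the grim-trigger phase he incurs a cost only as in Case 1. Playing $C$ costs 1 and leads to permanent defection. $\Box$

### 5.2 Counting the Deletions

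Fix a problem $Q$ of size $r\ge1$. Just before a type $t_i$ is deleted, the set $\{\omega_i=t_i\}$ is a union of $K$-cells for the current $K$. Let $\mathcal C$ be the family of all these cells, over all the deletions. Let $m(\omega)$ be the number of impatient coordinates of $\omega$.

**Lemma 5.2.** *A profile $\omega$ belongs to exactly one cell of $\mathcal C$ of each size $k$ with $m(\omega)\le k<w(\omega)$, and to no other cell of $\mathcal C$. Moreover,*
$$\sum_{Q'\in\mathcal C}\big(v(Q')-f|Q'|\big)\le0.\tag{3}$$

**Proof:** The number of waiting players at $\omega$ starts at $m(\omega)$ and ends at $w(\omega)$. It grows by one whenever a coordinate of $\omega$ is deleted. This proves the first claim. Summing (2) over the deletions gives (3). $\Box$

### 5.3 Proof of Theorem 3.5(1)

Let $a_0:=1$ and $a_k:=\lambda k^{-\gamma}$ for $1\le k\le n$. These numbers decrease, and $a_n=a>f$. Denote
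$$H_k:=\sum_{j<k}(a_j-f),\qquad L_0:=1-f,\qquad L_k:=\prod_{j=2}^k\Big(1+\frac f{H_j}\Big)\quad(k\ge1).$$
The sequence $L_k$ is increasing, and $L_1=1$. We use two facts about these numbers. First,
$$\sum_{j<k}a_jL_j=H_kL_k.\tag{4}$$
This is immediate for $k\le1$, and it continues to hold because $(H_k+a_k)L_k=(H_{k+1}+f)L_k=H_{k+1}L_{k+1}$ for $k\geq1$. Second,
$$0\le a_r(1-H_k/H_r)\le\lambda a_k\qquad(0\le k<r\le n).\tag{5}$$
For $k=0$ this says that $a_r\le\lambda$. For $k\ge1$, put $z=k/r$. Since the $a_j$ decrease, $H_k/H_r\ge z$, so it suffices to show that $z^\gamma(1-z)\le\lambda$. If $z\ge1-\lambda$, then $1-z\le\lambda$. Otherwise $z^\gamma\le(1-\lambda)^\gamma=\lambda$.

We now prove, by induction on $r$, that every problem $Q$ of size $r$ satisfies
$$v(Q)\ge a_r\big(|Q|-L_r\beta(Q)\big).\tag{6}$$
For $r=0$ both sides equal $|Q|$. Let $r\ge1$. Apply the induction hypothesis to each cell in (3). By Lemma 5.2,
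$$\sum_\omega\mu(\omega)\sum_{k=m(\omega)}^{w(\omega)-1}\big(a_k-f-a_kL_k\mathbf 1\{\omega\text{ is bad}\}\big)\le0.$$
We may start the inner sum at $k=0$. Indeed, this adds terms only when $\omega$ is bad, and then every term is nonpositive. By (4) we obtain
$$\sum_{k=0}^rH_kY_k\le0,\qquad\text{where}\quad Y_k:=\mu(w=k)-L_k\,\mu(w=k,\ \omega\text{ is bad}).\tag{7}$$

For $k<r$, the contribution of the $K^Q$-cells of size $k$ to $v(Q)$ is nonnegative. By the induction hypothesis it is also at least $\lambda a_kY_k$. Using (5) and then (7),
$$v(Q)\ge\sum_{k<r}\lambda a_k\max(Y_k,0)\ge a_r\sum_{k=0}^r\Big(1-\frac{H_k}{H_r}\Big)Y_k\ge a_r\sum_{k=0}^rY_k.$$
Since $L_k\le L_r$, this proves (6).

Last, $H_j\ge j(a-f)$ and $\sum_{j=2}^n1/j\le\ln n$, so $L_n\le n^{f/(a-f)}$. Applying (6) to the whole belief space completes the proof. $\Box$

### 5.4 Proof of Theorem 3.5(2)

For real $z\ge1$, denote $F(z):=\exp\big(M(1+\ln z)^{d/(d-1)}\big)$. We prove, by induction on $r\ge1$, that every problem $Q$ of size $r$ satisfies
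$$\sum_\omega\mu(\omega)w(\omega)\le rF(r)\beta(Q)\tag{8}$$
and
$$\mu(\tau_Q>d)\le3d\,F(r)\beta(Q).\tag{9}$$
The theorem is (9) for the whole belief space.

**Step 1: (9) for smaller sizes implies (8).** A cell $Q'\in\mathcal C$ of size $k\ge1$ satisfies
$$v(Q')\ge\lambda^d\big(|Q'|-3dF(k)\beta(Q')\big),$$
and a cell of size 0 satisfies $v(Q')\ge\lambda^d|Q'|$. Cells of $\mathcal C$ that have the same size are disjoint. Hence (3) and the definition of $M$ give
$$\sum_{Q'\in\mathcal C}|Q'|\le\frac M2\,\beta(Q)\sum_{k=1}^{r-1}F(k).$$
By Lemma 5.2 the left side equals $\sum_\omega\mu(\omega)(w(\omega)-m(\omega))$. Also, $\sum_\omega\mu(\omega)m(\omega)\le r\beta(Q)$. It remains to check that
$$r+\frac M2\sum_{k=1}^{r-1}F(k)\le rF(r).$$
This holds for $r=1$. We have $F(k+1)/F(k)\ge(1+1/k)^M\ge1+M/k$, and therefore
$$(k+1)F(k+1)-kF(k)\ge1+MF(k).$$
Summing over $k<r$ proves the inequality.

**Step 2: (8) for sizes up to $r$ implies (9).** Let $x:=\ln r$ and $y:=(1+x)^{1/(d-1)}$. Define
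$$g_0:=0,\qquad g_l:=\min(x,y^{l-1})\quad(1\le l\le d),\qquad z_l:=e^{x-g_l}.$$
Then $r=z_0\ge z_1\ge\dots\ge z_d=1$, and $g_l\le1+yg_{l-1}$ for every $l\geq1$.

For $0\le g\le x$ we have $(1+x-g)^{d/(d-1)}\le y(1+x-g)$. Hence $F(z_{l-1})\le F(r)e^{-Myg_{l-1}}$. Since $M\ge1$, it follows that
$$\frac{z_{l-1}}{z_l}F(z_{l-1})\le e^{g_l-yg_{l-1}}F(r)\le3F(r).\tag{10}$$

Follow the strategy profile for $d$ stages, starting from $Q$. Say that $\omega$ is *lost in stage $l$* if it was not lost earlier, its current problem in stage $l$ has size $r'\ge1$, and at least $\min(z_l,r')$ of these $r'$ players wait.

If a profile is not lost, then in each stage $l$ before completion somebody signals and fewer than $z_l$ players wait. Since $z_d=1$, such a profile has $\tau_Q\le d$.

A profile that is lost in stage $l$ belongs to a current problem $Q'$ of size $r'\le z_{l-1}$. By (8), Markov's inequality and (10), the mass that is lost in $Q'$ is at most
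$$\frac{r'F(r')}{\min(z_l,r')}\,\beta(Q')\le\frac{z_{l-1}}{z_l}F(z_{l-1})\,\beta(Q')\le3F(r)\beta(Q').$$
The problems that can be current in a given stage are disjoint subsets of $Q$. Summing over them, and over the $d$ stages, gives (9). $\Box$

## 6 Generalizations and an Open Problem

**Remark 6.1.** The proofs of Theorems 3.2 and 3.3 use the stage game only through Lemma 3.7. They therefore apply to every finite stage game in which each player has an action $D$ with the following properties:

- $D$ pays between 0 and $b$, and it pays 0 whenever some other player plays $D$;
- every other action pays at least 1 less than $D$, against the same actions of the others.

One only has to read "plays $C$" as "does not play $D$". In particular, the bounds still hold if a player can attach a message to the action $C$.

**Remark 6.2.** Theorem 3.5 relies on disclosure, which lets the players learn the types of those who signal and punish a type who signals out of turn. Without it, a deleted type may imitate another type and change the beliefs of those who wait. For the game $G$, with $\epsilon$ fixed and $\lambda\to1$, the least number of players at which cooperation can be blocked is at least linear in $1/(1-\lambda)$, by Section 3.1. It is at most exponential in $1/(1-\lambda)$, by Theorem 3.2. We do not know its order. Corollary 3.6 shows that a subexponential bound would need an argument that fails under disclosure, so Lemma 3.7 applied to both games cannot provide one.
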